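# Exact conditions for minimaxity of the boundary Bayes estimator in discrete models with a convex zero probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discrete model which is degenerate at $\theta=0$, and let $G(\theta)$, assumed differentiable and decreasing, be the probability of the degenerate outcome. For estimating $\theta\in[0,m]$ when $G$ is convex, we show that the equalizer Bayes estimator for a prior on $\{0,m\}$ is minimax if and only if its risk has a nonpositive derivative at $0$. This holds for a class of even losses containing $|d-\theta|^p$ for all $p\ge2$, and for Linex losses with positive shape parameter. Negative shape parameters are covered when $G$ is log-convex. The criterion can fail for every $p\in(1,2)$. For squared error, it removes the auxiliary bound in a theorem of Marchand and Parsian. For smooth models with $G''>0$, we also show that just beyond the squared error threshold the least favourable prior still has two atoms, the lower one having left the boundary.

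*MSC:* 62C20; 62C10; 62F10; 62F30

*Keywords:* Minimax estimation; Restricted parameter space; Least favourable prior; Discrete distributions; Convex loss

## 1. Introduction

When a parameter is confined to a short interval, the minimax estimator is typically Bayes for a prior on the two endpoints. This was shown for a normal mean by Casella and Strawderman (1981), and in much greater generality by DasGupta (1985) and Bader and Bischoff (2003); see Marchand and Strawderman (2004) for a review. It is harder to say exactly how short the interval must be. For discrete data, this question was studied by Johnstone and MacGibbon (1992) for the Poisson model with normalized quadratic loss, by Marchand and MacGibbon (2000) for the Binomial model, and by Wan et al. (2000) for the Poisson model with Linex loss.

The work closest to ours is Marchand and Parsian (2006). They consider squared error loss and the class $C$ of families for which $G(\theta)=P_\theta(X=0)$ satisfies $G(0)=1$, $G'<0$, $G''>0$ and $G'''<0$. Their Theorem 1 states that the boundary Bayes estimator $\delta^*$ is minimax on $[0,m]$ when $m\le m_0\wedge m_1$. Here $m\le m_0$ is a necessary condition, obtained from the slope of the risk at $0$, and $m_1$ is the point where $\theta G''(\theta)$ stops increasing. The range $m_1<m\le m_0$ is left undecided, and the ratio $m_0/m_1$ is unbounded even among Negative Binomial families. Jafari Jozani and Marchand (2007) carried this development over to parametric functions and to losses of squared error type.

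We show that $m_1$ can be discarded, and that convexity of $G$ is enough. Moreover, the slope at $0$ decides minimaxity well beyond squared error: it does so for $|d-\theta|^p$ with $p\ge 2$, for a larger class $\mathcal L$ of even losses, and for Linex losses, with $G$ log-convex if the shape parameter is negative (Theorem 1). For squared error we also obtain exact conditions when $G$ is convex and then concave (Theorem 2). Finally, for smooth models with $G''>0$, we identify the form of the least favourable prior just beyond the threshold (Theorem 3), with an explicit range in the Poisson case under squared error (Corollary 2). The main device is to place $G$ between two simple functions, so that its higher derivatives play no role.

## 2. Preliminaries

### 2.1. Distributional assumptions

Let $X$ have probability function $p_\theta$ on a countable set $\mathcal X$, where $\theta$ ranges over an interval $\Theta$ with left endpoint $0$. We assume that $p_0$ is degenerate at a point, denoted $0$, and that
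$$G(\theta)=P_\theta(X=0)$$
is differentiable, positive and strictly decreasing on $\Theta$. We write $\kappa=-G'(0)$. The constraint is $\theta\in[0,m]$, with $0<m\in\Theta$.

**Example 1.** For samples of size $n$, the function $G$ equals:

- $e^{-n\theta}$ in the Poisson and Generalized Poisson cases;
- $(1+\theta/\alpha)^{-n\alpha}$ in the Negative Binomial case with mean $\theta$ and known index $\alpha$, and also, with $\alpha=1$, in the Waring case;
- $E(e^{-n\theta\Lambda})$ when the observations are Poisson$(\theta\Lambda)$ given a common $\Lambda\ge0$, with $0<E\Lambda<\infty$.

These functions are log-convex. The Bernoulli function $(1-\theta)^n$, $0\le\theta<1$, is convex, as is $G$ for every member of $C$.

### 2.2. Loss functions

The loss is $\rho(d-\theta)$, where $\rho$ is strictly convex and continuously differentiable, with $\rho(0)=\rho'(0)=0$. We write $\psi=\rho'$. The Linex loss with shape parameter $c\ne0$ has $\rho(t)=e^{ct}-ct-1$.

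**Definition 1.** The class $\mathcal L$ consists of those $\rho$ which are even and twice continuously differentiable, and for which $\omega(t)=t\psi'(t)/\psi(t)$ is nondecreasing and at least $1$ on $(0,\infty)$.

Monotonicity of $\omega$ means that $\log\psi(e^u)$ is convex in $u$, a property preserved under addition. Thus $\mathcal L$ contains $|t|^p$ for $p\ge2$, positive combinations of such powers, $\cosh t-1$ and $e^{t^2}-1$.

**Lemma 1.** *For $\rho\in\mathcal L$ and $t>0$:*

(a) *$\psi(t)/t$, $\rho(t)/t^2$ and $\psi'(t)$ are nondecreasing;*

(b) *$\psi(\lambda t)/\psi(t)$ is nonincreasing in $t$ for each $\lambda\in[0,1]$;*

(c) *$\log\rho(e^u)$ is convex in $u$.*

**Proof.** The ratio $\psi(t)/t$ is nondecreasing because $\omega\ge1$. The rest of (a) follows from $\rho(t)/t^2=\int_0^1\psi(vt)t^{-1}dv$ and $\psi'(t)=\omega(t)\psi(t)/t$. For $\lambda>0$, the logarithmic derivative of the ratio in (b) is $\{\omega(\lambda t)-\omega(t)\}/t\le0$. Finally, $\rho(e^u)=\int_0^1e^u\psi(ve^u)\,dv$ is a mixture of log-convex functions. □

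### 2.3. Minimaxity

Put $g=G(m)$, let $y\in(0,m)$ be the unique solution of $\rho(y)=g\rho(y-m)$, and set $r=\rho(y)$. Define
$$\delta^*(0)=y,\qquad \delta^*(x)=m\quad(x\ne0).$$
This is the equalizer rule of Marchand and Parsian (2006, Lemma 3 and Remark 2) and Wan et al. (2000). It is Bayes for the prior $\pi^*$ on $\{0,m\}$ with $\pi^*(0)\psi(y)+\pi^*(m)g\psi(y-m)=0$. Its risk $R(\theta)=R(\theta,\delta^*)$ satisfies $R(0)=R(m)=r$.

**Lemma 2.** *The estimator $\delta^*$ is minimax iff $R\le r$ on $[0,m]$, and in that case $\pi^*$ is least favourable.*

**Proof.** Sufficiency and the last assertion hold because $\delta^*$ is Bayes with Bayes risk $r$. Conversely, suppose $M=\max_{[0,m]} R>r$. Choose $\eta>0$ such that $R\le(M+r)/2$ within distance $\eta$ of the endpoints. Replace the value $m$ of $\delta^*$ by $m-\varepsilon$, with $0<\varepsilon<\eta$. The risk remains continuous and strictly decreases on $[\eta,m-\eta]$. Elsewhere it stays below $M$ if $\varepsilon$ is small. Hence $\delta^*$ is not minimax. □

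For any function $H$, define
$$R_H(\theta)=\rho(y-\theta)+\{1-H(\theta)\}D(\theta),\qquad D(\theta)=\rho(m-\theta)-\rho(y-\theta),\tag{1}$$
so that $R=R_G$. We have $D'<0$ and $D(y)>0>D(m)$. Thus $D$ has a single zero $\xi\in(y,m)$, and $R_H(\xi)$ does not depend on $H$. For even $\rho$, $\xi=(m+y)/2$. By Lemma 2, a necessary condition for minimaxity is
$$T(m):=R'(0)=\kappa\{\rho(m)-\rho(y)\}-\psi(y)\le0.\tag{2}$$

## 3. Main results

### 3.1. Necessary and sufficient conditions

Part (b) of the next lemma is the argument of Marchand and Parsian (2006, Lemma 5). We shall apply it to bounds for the risk, rather than to the risk itself.

**Lemma 3.** (a) *If $H_0\le G\le H_1$ on $[0,m]$, then $R\le R_{H_0}$ on $[0,\xi]$ and $R\le R_{H_1}$ on $[\xi,m]$.*

(b) *Let $f$ be differentiable, concave on $[0,t]$ and convex on $[t,b]$, where $0\le t\le b$. If $f'(0)\le0$ and $f(b)\le f(0)$, then $f\le f(0)$ on $[0,b]$.*

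**Proof.** Part (a) follows from (1) and the sign of $D$. In (b), $f$ is nonincreasing on $[0,t]$ and is at most $\max\{f(t),f(b)\}$ on $[t,b]$. □

For losses in $\mathcal L$, the required bounds come from a different argument.

**Lemma 4.** *Let $\rho\in\mathcal L$, $m=1$ and $k=\psi(y)/D(0)$. Suppose that $k\ge1-g$. Then:*

(a) *$g\ge1/4$ and $y\ge1/3$;*

(b) *$R_H\le r$ on $[0,\xi]$ for $H(\theta)=1-k\theta$;*

(c) *$R_H\le r$ on $[\xi,1]$ for $H(\theta)=1-(1-g)\theta$.*

**Proof.** (a) Since $g<1$, we have $y<1/2$. Define $q$ by $g=\{y/(1-y)\}^q$. Lemma 1(a) gives $q\ge2$, that is,
$$g\le y^2/(1-y)^2.\tag{3}$$
It therefore suffices to prove $g\ge1/4$. The number $q$ is the slope of the chord of $\log\rho(e^u)$ between $\log y$ and $\log(1-y)$. By Lemma 1(c), $y\psi(y)\le q\rho(y)$ and $\rho(1)\ge\rho(y)y^{-q}$. Hence
$$\frac1k\ge\frac{w^q-1}{qw},\qquad w=\frac1y=1+g^{-1/q}.$$
Suppose $g<1/4$. The right side increases with $w$, so
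$$\frac1k>f(q):=\frac{w_q^q-1}{qw_q},\qquad w_q=1+4^{1/q}.$$
With $z=1/w_q\in[1/3,1/2)$, we have
$$\frac{d}{dq}\log w_q^q=-z\log z-(1-z)\log(1-z)\ge\log3-\tfrac23\log2>\tfrac12\ge\frac1q.$$
Thus $w_q^q/q$ increases in $q$, as do $-1/q$ and $1/w_q$. Consequently $f(q)\ge f(2)=4/3$. This gives $k<3/4<1-g$, a contradiction.

(b) We must show that
$$N(\theta):=\frac{\rho(y)-\rho(y-\theta)}{\theta}\ge kD(\theta),\qquad0<\theta\le\xi.\tag{4}$$

First let $\theta\le y$. The function $\phi(v)=\psi(y-\theta v)$ is nonincreasing and convex on $[0,1]$, and $N(\theta)=E\phi(U)$ with $U$ uniform on $[0,1]$. Let $Z$ have density $\psi(t)/D(0)$ on $[y,1]$, and put $W=y/Z$. Lemma 1(b), with $\lambda=1-\theta/Z$, gives
$$kD(\theta)=\psi(y)\,E\frac{\psi(Z-\theta)}{\psi(Z)}\le E\phi(W).$$
Next, by Lemma 1(a),
$$EW=y+\frac{y}{D(0)}\int_y^1\frac{\psi(t)}{t}(1-t)\,dt\ge y+\frac{k(1-y)^2}{2}\ge\frac12,$$
where the last step uses $k\ge1-g\ge(1-2y)/(1-y)^2$, a consequence of (3).

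We compare $W$ and $U$ by the cut argument of Karlin and Novikoff (1963). The density of $W$ is proportional to $\psi(y/v)/v^2$ on $[y,1]$, and so is decreasing there. Therefore $\Delta(v)=P(W\le v)-v$ equals $-v$ on $[0,y]$, is concave on $[y,1]$, and vanishes at $1$. So for some $v_0$ we have $\Delta\le0$ on $[0,v_0]$ and $\Delta\ge0$ on $[v_0,1]$. Also $\int_0^1\Delta=1/2-EW\le0$. Integrating by parts,
$$E\phi(U)-E\phi(W)=\int_0^1\{\phi'(v)-\phi'(v_0)\}\Delta(v)\,dv+\phi'(v_0)\int_0^1\Delta(v)\,dv\ge0.$$
This proves (4) for $\theta\le y$.

Now let $y\le\theta\le\xi$. By (a), $\xi\le2y$. Hence $\rho(\theta-y)\le r(\theta-y)^2/y^2$, which gives
$$N(\theta)\ge N(y)\frac{2y-\theta}{y}.$$
On $[y,\xi]$ we have $D''(\theta)=\psi'(1-\theta)-\psi'(\theta-y)\ge0$. Since $D(\xi)=0$,
$$D(\theta)\le D(y)\frac{\xi-\theta}{\xi-y}\le D(y)\frac{2y-\theta}{y}.$$
So (4) follows from its case $\theta=y$.

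(c) Put $u=1-\theta$, so that $0\le u\le(1-y)/2\le1/3\le y$. By (a) and Lemma 1(a),
$$\rho(\theta-y)\le\rho(1-y)\Big(1-\frac{u}{1-y}\Big)^2\le\frac rg\Big(1-\frac{3u}2\Big)^2,\qquad\rho(u)\le9ru^2.$$
Moreover, $H(\theta)=g+(1-g)u\le g(1+3u)$ and $1-H(\theta)\le\frac34(1-u)$. Therefore
$$R_H(\theta)\le r\Big\{(1+3u)\Big(1-\frac{3u}2\Big)^2+\frac{27}4u^2(1-u)\Big\}=r.\qquad\square$$

**Theorem 1.** *Suppose that one of the following holds:*

(i) *$\rho\in\mathcal L$ and $G$ is convex on $[0,m]$;*

(ii) *$\rho$ is Linex with $c>0$ and $G$ is convex on $[0,m]$;*

(iii) *$\rho$ is Linex with $c<0$ and $G$ is log-convex on $[0,m]$.*

*Then $\delta^*$ is minimax iff $T(m)\le0$.*

**Proof.** Necessity is (2), so assume $T(m)\le0$. In cases (i) and (ii), take
$$H_0(\theta)=1-\kappa\theta,\qquad H_1(\theta)=1-k_1\theta,\qquad k_1=(1-g)/m.$$
In case (iii), take $H_0(\theta)=e^{-\kappa\theta}$ and $H_1(\theta)=e^{-k_1\theta}$, with $k_1=-(\log g)/m$. In all cases $0<k_1\le\kappa$, $H_0\le G\le H_1$ and $H_1(m)=g$. By Lemmas 2 and 3(a), it suffices to prove that
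$$R_{H_0}\le r\ \text{ on }[0,\xi],\qquad R_{H_1}\le r\ \text{ on }[\xi,m].\tag{5}$$

In case (i) we may assume $m=1$, because $\mathcal L$ is invariant under changes of scale. Then (2) gives $1-g\le\kappa\le\psi(y)/D(0)$. Lemma 4 applies and yields (5), since $D\ge0$ on $[0,\xi]$.

For Linex loss, $D(\theta)=Be^{-c\theta}-c(m-y)$, where $B=e^{cm}-e^{cy}$ has the sign of $c$. Let $k>0$. For $H(\theta)=1-k\theta$,
$$e^{c\theta}R_H''(\theta)=c^2e^{cy}+kBc(c\theta-2),\tag{6}$$
which is increasing when $c>0$. For $H(\theta)=e^{-k\theta}$,
$$e^{(k+c)\theta}R_H''(\theta)=c^2e^{cm}e^{k\theta}-B(k+c)^2+k^2(m-y)ce^{c\theta},$$
which is increasing for either sign of $c$. Thus, in cases (ii) and (iii), both $R_{H_0}$ and $R_{H_1}$ have the shape required in Lemma 3(b). Both equal $r$ at $0$, and
$$R_{H_1}'(0)\le R_{H_0}'(0)=T(m)\le0.$$
Since $R_{H_1}(m)=r$, Lemma 3(b) gives $R_{H_1}\le r$ on $[0,m]$. In particular $R_{H_0}(\xi)=R_{H_1}(\xi)\le r$. A second application, on $[0,\xi]$, completes the proof of (5). □

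Theorem 1 is an exact test for each $m$. For the following losses it takes the form of a threshold.

**Corollary 1.** *Let $G$ be convex on $\Theta$. Let $\rho$ be either a member of $\mathcal L$ which is log-concave on $(0,\infty)$, or Linex with $c>0$. Then $T$ has at most one positive zero $m_0$, and $\delta^*$ is minimax iff $m\le m_0$, where $m_0=\infty$ if there is no zero. For $\rho(t)=|t|^p$ with $p\ge2$, the equation for $m_0$ is*
$$\kappa m=\frac{p\,s^{p-1}(1+s)}{(1+s)^p-s^p},\qquad s=G(m)^{1/p}.\tag{7}$$

**Proof.** As $m\to0$, we have $y/m\to1/2$. This follows from (3), rescaled, for $\rho\in\mathcal L$, and from $\rho(t)\sim c^2t^2/2$ for Linex loss. The ratio $\psi(m)/\psi(y)$ remains bounded; for $\rho\in\mathcal L$ and $m\le1$ it is at most $(m/y)^{\omega(1)}$. Since $\rho(m)\le m\psi(m)$, it follows that $T(m)<0$ for small $m$. It remains to show that $T'>0$ at every zero of $T$.

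Put $\lambda_+=\psi(y)/\rho(y)$ and $\lambda_-=-\psi(y-m)/\rho(y-m)$. We claim that $\lambda_-\le\lambda_+$. For even log-concave $\rho$, this follows from $y<m-y$. For Linex loss with $c>0$, the ratio $\rho(t)/t^2=c^2\int_0^1(1-v)e^{ctv}dv$ is increasing on $\mathbb R$. This gives $y<m-y$ and $\lambda_-\le2/(m-y)<2/y\le\lambda_+$.

Differentiating the equation for $y=y(m)$ gives $\lambda_+y'=G'(m)/G(m)+\lambda_-(1-y')$, so that $y'\le1/2$. At a zero of $T$ we have $R_{H_0}'(0)=0$, and (5) forces
$$R_{H_0}''(0)=\psi'(y)-2\kappa\{\psi(m)-\psi(y)\}\le0.$$
Hence
$$T'(m)=\kappa\psi(m)-\{\kappa\psi(y)+\psi'(y)\}y'\ge\tfrac12\kappa\psi(y)>0.$$
Finally, (7) follows from $y=ms/(1+s)$. □

For $p=2$, equation (7) defines the $m_0$ of Marchand and Parsian (2006). Their necessary condition is therefore sufficient throughout $C$.

**Example 2** (*Negative Binomial and Waring*). Under squared error, the earlier theorem was exact only for $n\alpha\ge s_0\approx11.877$. Otherwise it gave minimaxity for $m\le m_1=\alpha/(1+n\alpha)$. Corollary 1 shows that, for every $n$ and $\alpha$, $\delta^*$ is minimax iff
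$$nm\le\frac{2s(1+s)}{1+2s},\qquad s=(1+m/\alpha)^{-n\alpha/2}.$$
When $n\alpha=1$, equality reduces to $(1+s)(1-2s^2)=0$, so $m_0=\alpha=2m_1$. For one geometric observation, $\delta^*$ is thus minimax exactly when $m\le1$. In general $nm_0\le4/3$, so at $m=m_0$ we have $s\to1$ as $n\alpha\to0$. Hence $nm_0\to4/3$, whereas $nm_1\to0$.

**Remark 1** (*Sharpness*). The condition $p\ge2$ cannot be relaxed. Let $1<p<2$, take one Bernoulli observation, and put $\eta=y/m$, so that $m=1-\{\eta/(1-\eta)\}^p$. The inequality $T(m)<0$ reads
$$m\int_\eta^1(t/\eta)^{p-1}dt<1.$$
At $\eta=1/3$ it holds, because $m<3/4$ and the integral is less than $4/3$. It therefore holds for $\eta$ slightly below $1/3$. But then $R(\xi)=\{(m-y)/2\}^p>y^p$, so $\delta^*$ is not minimax. Both strict inequalities persist for $G(\theta)=1-(1-e^{-\varepsilon\theta})/\varepsilon$ with small $\varepsilon>0$, so the failure also occurs within $C$.

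Nor can log-convexity be replaced by convexity in (iii). For one Bernoulli observation and $c<0$, $T$ is negative near $0$ and tends to $\rho(1)>0$ as $m\to1$. Take $m$ with $T(m)=0$. The expression (6) is now strictly decreasing. If $R''(0)\le0$, then $R$ is strictly concave and $R(m)<R(0)$, which is false. Hence $R''(0)>0$, and $R>r$ just to the right of $0$.

For squared error, $G$ may also have an inflection.

**Theorem 2.** *Let $\rho(t)=t^2$ and $s=\sqrt{G(m)}$. Suppose that $G$ is convex on $[0,t_0]$ and concave on $[t_0,m]$ for some $t_0\in[0,m]$. Then $\delta^*$ is minimax iff*
$$s\ge\frac12,\qquad-mG'(0)\le\frac{2s(1+s)}{1+2s},\qquad-mG'(m)\le2s^2(1+s).\tag{8}$$

**Proof.** Rescale so that $m=1$. The three conditions are equivalent to $R(\xi)\le r$, $R'(0)\le0$ and $R'(1)\ge0$, respectively, and so are necessary.

Conversely, denote the last two upper bounds in (8) by $b_0$ and $b_1$. Set $H_0(\theta)=1-b_0\theta$ and $H_1(\theta)=s^2+b_1(1-\theta)$. Since $s\ge1/2$, both $b_0$ and $b_1$ are at least $3/4\ge1-s^2$. Thus $H_0(1)\le G(1)$ and $H_1(0)\ge G(0)$. Convexity gives $H_0\le G$ on $[0,t_0]$, and concavity extends this to $[t_0,1]$. Likewise, $G\le H_1$ on $[t_0,1]$ by concavity, and then on $[0,t_0]$ by convexity.

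Now $R_{H_0}-r$ and $R_{H_1}-r$ are polynomials of degree at most two, with double zeros at $0$ and $1$ respectively. Both are nonpositive at $\xi$, hence everywhere. Lemmas 2 and 3(a) finish the proof. □

**Example 3** (*Parametric functions*). To estimate $h(\theta)$, where $h(0)=0$ and $h'>0$, replace $G$ by $G\circ h^{-1}$ and $m$ by $h(m)$. If $G$ and $h$ are convex, then so is $G\circ h^{-1}$; this covers Binomial odds and the Negative Binomial variance. For independent, identically distributed observations and $h(\theta)=1-P_\theta(X_1=0)$, we have $G=(1-h)^n$, which is convex in $h$. For the Bernoulli variance $h(\theta)=\theta(1-\theta)$ with $m<1/2$, the second derivative of $G\circ h^{-1}$ has the sign of $n-3-(2n-4)\theta$. So Theorem 2 applies for every $n$. We thus have necessary and sufficient conditions for these four targets, which are among those studied by Jafari Jozani and Marchand (2007).

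### 3.2. Beyond the threshold

For a bounded normal mean, the two-point prior gives way to a three-point prior (Casella and Strawderman, 1981). Here the lower atom moves instead. Least favourable priors with a positive lowest atom appear in the model-specific studies of Johnstone and MacGibbon (1992) and Marchand and MacGibbon (2000). We show that this is the general pattern under the following condition.

**(S)** *$p_\theta(x)>0$ for all $x\in\mathcal X$ and $\theta>0$; the map $\theta\mapsto p_\theta\in\ell^1(\mathcal X)$ is twice continuously differentiable; and $G''>0$ on $\Theta$.*

Condition (S) holds for Poisson and Negative Binomial samples, and for Bernoulli samples with $n\ge2$.

We use the following standard facts (Wald, 1950; see also Kempthorne, 1987), valid when $p_\theta$ is $\ell^1$-continuous on $[0,m]$. There exist a least favourable prior and a minimax estimator with values in $[0,m]$. The Bayes risk of a least favourable prior equals the minimax risk $V(m)$. Every minimax estimator is Bayes for every least favourable prior, and such a prior is carried by the points where the risk of that estimator equals $V(m)$.

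**Theorem 3.** *Assume (S), and let $\rho$ belong to $\mathcal L$ or be Linex with $c>0$. Let $m_0$ be an interior point of $\Theta$ with $T(m_0)=0$. For all $m$ sufficiently close to $m_0$, the least favourable prior on $[0,m]$ is unique and has exactly two atoms, $a_m$ and $m$. Moreover, $a_m\to0$ as $m\to m_0$, and $a_m>0$ iff $T(m)>0$. For the losses of Corollary 1, the last condition is $m>m_0$.*

**Proof.** In the first two steps, $\delta^*,\pi^*,R,r,D,\xi,H_0$ and $H_1$ refer to $m_0$.

*Step 1.* We show that
$$R<r\ \text{ on }(0,m_0),\qquad R''(0)<0,\qquad R'(m_0)>0.\tag{9}$$
Strict convexity gives $H_0<G<H_1$ on $(0,m_0)$. By (5), $R<r$ there, except possibly at $\xi$. If $R(\xi)=r$, then (5) implies $R_{H_0}'(\xi)\ge0\ge R_{H_1}'(\xi)$. This contradicts
$$R_{H_0}'(\xi)-R_{H_1}'(\xi)=\{H_1(\xi)-H_0(\xi)\}D'(\xi)<0.$$
Next, (5) and $T(m_0)=0$ give $R_{H_0}''(0)\le0$ and $R_{H_1}'(m_0)\ge0$. Therefore
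$$R''(0)=R_{H_0}''(0)-G''(0)D(0)<0,$$
$$R'(m_0)=R_{H_1}'(m_0)+\{H_1'(m_0)-G'(m_0)\}D(m_0)>0.$$

*Step 2.* Let $\delta_m$ be minimax on $[0,m]$, with values in $[0,m]$. As $m\to m_0$, we have $V(m)\le\max_{[0,m]}R\to r$. By bounded convergence, any pointwise subsequential limit of $\delta_m$ has risk at most $r$ on $[0,m_0)$, and hence at $m_0$ by continuity. Such a limit is Bayes for $\pi^*$, so it equals $\delta^*$ by strict convexity of $\rho$ and positivity of $p_{m_0}$. Thus $\delta_m\to\delta^*$ pointwise.

Fix $b\in\Theta$ with $b>m_0$. The derivatives of order at most two of $R(\theta,\delta_m)-R(\theta)$ are linear combinations of the sums
$$\sum_x\frac{\partial^ip_\theta(x)}{\partial\theta^i}\big\{\rho^{(j)}(\delta_m(x)-\theta)-\rho^{(j)}(\delta^*(x)-\theta)\big\},\qquad i+j\le2.$$
The terms in braces are uniformly bounded and, for each $x$, tend to $0$ uniformly in $\theta\in[0,b]$. The derivatives of $p_\theta$, $\theta\in[0,b]$, form compact subsets of $\ell^1$, and so have uniformly small tails. Hence $R(\cdot,\delta_m)\to R$ in $C^2[0,b]$.

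*Step 3.* Fix a small $\eta>0$. By (9) and Step 2, for $m$ close to $m_0$ the function $R(\cdot,\delta_m)$ is strictly concave on $[0,\eta]$, smaller than $R(0,\delta_m)$ on $[\eta,m_0-\eta]$, and strictly increasing on $[m_0-\eta,m]$. Every least favourable prior $\pi$ is therefore carried by $\{a_m,m\}$, where $a_m$ is the unique maximizer on $[0,\eta]$. Since $\eta$ can be taken arbitrarily small, $a_m\to0$.

Both points have positive mass, because a point mass has Bayes risk $0$, while $V(m)\ge\rho(y(m))>0$. The masses are determined by the Bayes equation at $x=0$:
$$\pi(a_m)G(a_m)\psi(\delta_m(0)-a_m)+\pi(m)G(m)\psi(\delta_m(0)-m)=0.$$
So $\pi$ is unique.

If $T(m)\le0$, then Theorem 1 and Lemma 2 give $a_m=0$. Conversely, if $a_m=0$, then $V(m)$ is the Bayes risk of a prior on $\{0,m\}$, so $V(m)\le\rho(y(m))$. Then $\delta_m$ is Bayes for the equalizing prior on $\{0,m\}$, and so coincides with the equalizer rule. By (2), $T(m)\le0$. □

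Theorem 3 is local. In the Poisson case we obtain an explicit range by examining the signs of a power series, in the spirit of the sign-change arguments of Casella and Strawderman (1981).

**Corollary 2.** *For $n$ independent Poisson$(\theta)$ observations, squared error loss and $nm\le6/5$, the least favourable prior is unique and has exactly two atoms, $a_m$ and $m$. Here $a_m>0$ iff $nm>nm_0\approx0.912955$.*

**Proof.** By sufficiency and scaling, take $n=1$. On $[0,6/5]$, the estimator $X/3+29/60$ has convex risk, equal to $841/3600$ at both endpoints. Hence $V=V(m)<0.24$.

The minimax estimator $\delta$ is a posterior mean. It is therefore bounded by $6/5$ and, by monotone likelihood ratio, nondecreasing. We have
$$f(\theta):=e^\theta\{R(\theta,\delta)-V\}=\sum_{x\ge0}u_x\frac{\theta^x}{x!},$$
where $u_x=\delta(x)^2-2x\delta(x-1)+x(x-1)-V$. For $x\ge3$,
$$u_x\ge\{x-\delta(x)\}^2-x-V\ge(x-6/5)^2-x-V\ge0.24-V>0.$$
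Thus $f'''>0$ on $[0,\infty)$.

Now $f\le0$ on $[0,m]$. Suppose that $f$ has zeros $t_1,t_2$ with $0\le t_1<t_2<m$. Then $f''(t_2)\le0$, so $f$ is strictly concave on $[0,t_2]$ and positive on $(t_1,t_2)$, a contradiction. Hence $f$ has at most one zero in $[0,m)$. The remaining assertions follow as in Step 3 above, with the value of $m_0$ given in Marchand and Parsian (2006, Example 2). □
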